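# On the Choice of the Distribution in Randomized Fractional Cut Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neto and Ben-Ameur obtain fractional cut covers of a graph from the signs of linear forms in independent Gaussian variables. With the best coefficients, the worst-case ratio of this scheme is the Goemans–Williamson constant α ≈ 0.878. We replace the Gaussian law by an arbitrary nondegenerate symmetric law, and allow any finite number of variables. No such law does worse than the Gaussian law on any graph. The worst-case ratio equals α if and only if the law is in the domain of attraction of the normal law. It equals 1, so that the scheme comes arbitrarily close to an optimal cover of every graph, if and only if the law is outside Feller's class of stochastically compact laws. For the remaining laws, among which the non-Gaussian stable laws, it lies strictly between α and 1. The results concern the existence of coefficients and not their efficient computation.

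**Keywords:** graph cuts, covering, randomized rounding, heavy tails, Feller class

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with at least one edge. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges joining $S$ to $V\setminus S$. A *fractional cut cover* gives non-negative weights to the cuts so that each edge receives total weight at least 1. Its minimum total weight is denoted by $Z^*_{FC}(G)$. Writing $\mathcal C$ for the set of cuts, the inverse of this number is the value of

$$
(P1)\qquad Z^*_{P1}(G)=\max\Big\{\theta:\ \sum_{C\ni ij}\lambda_C\ge\theta\ \ \forall ij\in E,\quad \sum_{C\in\mathcal C}\lambda_C=1,\quad \lambda\ge 0\Big\}.
$$

Thus $(P1)$ asks for a random cut containing every edge with probability as large as possible. A uniformly random $S$ shows that $Z^*_{P1}\ge 1/2$.

Neto and Ben-Ameur [14, Section 4.1] generate feasible solutions of $(P1)$ by the following *scheme*. Choose a finite set $\mathcal E$ and a vector $\sigma^i\in\mathbb R^{\mathcal E}$ for each node $i$. Draw independent variables $(u_e)_{e\in\mathcal E}$ and output $\delta(S)$, where

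$$
Y_i=\sum_{e\in\mathcal E}\sigma^i_eu_e,\qquad S=\{i\in V: Y_i>0\}.
$$

Their variables are standard normal, and in their conclusion they suggest looking for other distributions that remain tractable. We ask how much a change of distribution can gain at all. Which laws have a better worst-case guarantee than the Gaussian law, and which laws lose nothing?

Throughout, the $u_e$ have a common law $\mu$ that is symmetric and is not the point mass at 0. Define

$$
\theta_\mu(G)=\sup_{\mathcal E,\sigma}\ \min_{ij\in E}\Pr\big(ij\in\delta(S)\big),\qquad r(\mu)=\inf_G\frac{\theta_\mu(G)}{Z^*_{P1}(G)}\le 1 .
$$

So $1/\theta_\mu(G)$ is the best upper bound on $Z^*_{FC}(G)$ that the scheme can give, and $r(\mu)$ is its worst-case ratio. We write $\mathcal N$ for the standard normal law and put

$$
\Gamma(p)=\frac{\arccos(1-2p)}{\pi},\qquad \alpha=\min_{0<p\le1}\frac{\Gamma(p)}{p}=0.878\ldots
$$

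This minimum is attained in $(1/2,1)$ [9].

The answer depends on one classical quantity. For $u$ with law $\mu$, let

$$
T(x)=\Pr(|u|>x),\qquad D(x)=\mathbb E\big[u^2\mathbf 1_{|u|\le x}\big],\qquad \kappa(\mu)=\limsup_{x\to\infty}\frac{x^2T(x)}{D(x)}\in[0,\infty].
$$

**Theorem 1.** *Let $\mu$ be a symmetric law other than the point mass at 0. Then $\theta_\mu(G)\ge\theta_{\mathcal N}(G)$ for every graph $G$, and*

1. *$r(\mu)=\alpha$ if $\kappa(\mu)=0$;*
2. *$\alpha<r(\mu)<1$ if $0<\kappa(\mu)<\infty$;*
3. *$r(\mu)=1$ if $\kappa(\mu)=\infty$.*

*Moreover, uniformly over such laws, $r(\mu)\to\alpha$ as $\kappa(\mu)\to0$ and $r(\mu)\to1$ as $\kappa(\mu)\to\infty$.*

The condition $\kappa=0$ describes the domain of attraction of the normal law [7]. It holds for every law of finite variance, for instance for random signs. The condition $\kappa<\infty$ defines the *Feller class*, which consists of the laws whose normalized sums are stochastically compact [6]. The symmetric stable law of index $\beta\in(0,2]$ has $\kappa=(2-\beta)/\beta$. A law with $T(x)=1/\ln x$ for large $x$ has $\kappa=\infty$.

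The question is specific to covering. For the maximum cut problem every law without an atom at 0 is exact, since a single variable can produce a maximum cut.

**Contents of the paper**

Section 2 reviews earlier work and collects the tools we need. Section 3 constructs schemes and gives the lower bounds in Theorem 1. Section 4 gives the upper bounds, using two families of subgraphs of Hamming graphs. Section 5 concludes.

## 2 Related work and some preliminary results

The parameter $Z^*_{FC}$ is due to Šámal [18]. He related it to the graphs $Q_{n/k}$ on $\{-1,1\}^n$ in which two nodes are adjacent when they differ in at least $k$ coordinates. The $n$ coordinate cuts show that $Z^*_{P1}(Q_{n/k})\ge k/n$.

With Gaussian variables the scheme is the hyperplane rounding of Goemans and Williamson [9]. A zero vector $\sigma^i$ can be replaced without loss by a new orthogonal unit vector, so the results of [14, Section 4.3] read as follows.

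**Proposition 1.** [14] *With $X$ ranging over the positive semidefinite matrices with unit diagonal,*
$$\theta_{\mathcal N}(G)=\max_X\min_{ij\in E}\frac{\arccos X_{ij}}{\pi}\ \ge\ \alpha Z^*_{P1}(G).$$

Instances on which hyperplane rounding loses the factor $\alpha$ were found by Karloff [10] and, among Hamming graphs, by Alon and Sudakov [1]. Benedetto Proença et al. [3] extend Proposition 1 to weighted covers and discuss its tightness. Bach et al. [2] show that Gaussian rounding is not optimal on $K_n$ for $n\ge4$, and use quantum circuits to reach all symmetric cut distributions.

Signs of stable linear forms have been studied for other purposes. Li, Samorodnitsky and Hopcroft [12] bound the probability that two given forms disagree in sign, and Forsström and Steif [8] study the resulting sign vectors. We know of no earlier determination of the laws for which $r(\mu)=\alpha$ or $r(\mu)=1$.

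We use standard facts on infinitely divisible laws [7, 20], and the next two results.

**Proposition 2.** [5] *There is an absolute constant $C$ such that, for finitely many independent symmetric variables $\xi_e$,*
$$\Pr\Big(\Big|\sum_e\xi_e\Big|\le1\Big)\le C\Big(\sum_e\mathbb E\min(1,\xi_e^2)\Big)^{-1/2}.$$

Esseen's inequality has the symmetrizations $\xi_e-\xi'_e$ on the right. The form above follows because $|\xi_e-\xi'_e|\ge|\xi_e|$ with conditional probability at least $1/2$.

For $g:\{-1,1\}^n\to\mathbb R$ with Fourier coefficients $\hat g(S)$, the *total influence* is $\sum_S|S|\hat g(S)^2$. We also put $\mathrm{Inf}_j^{\le k}(g)=\sum_{S\ni j,\,|S|\le k}\hat g(S)^2$.

**Proposition 3.**

(a) (Bonami, see [15, Chapter 9].) *If $g$ has degree at most $d$, then $\|g\|_4\le3^{d/2}\|g\|_2$.*

(b) (Majority is Stablest, for negative correlation [11, 13].) *For $p\in(1/2,1)$ and $\epsilon>0$ there are $\tau>0$ and $k\ge 1$ with the following property. If $g:\{-1,1\}^n\to[-1,1]$ satisfies $\mathrm{Inf}^{\le k}_j(g)\le\tau$ for all $j$, then*
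$$\sum_S(1-2p)^{|S|}\hat g(S)^2\ge1-2\Gamma(p)-\epsilon .$$

Two functions of $\mu$ will be used repeatedly:
$$q(a)=\mathbb E\min(1,a^2u^2),\qquad \ell(a)=\mathbb E[1-\cos(au)].$$
The function $q$ is even, continuous, positive for $a\neq0$ and non-decreasing in $|a|$, with limit $\Pr(u\ne0)$ at infinity. We have $\ell\le2q$, and $q(ta)\le t^2q(a)$ for $t\ge1$. Truncation and Chebyshev's inequality give

$$\Pr\Big(\Big|\sum_ea_eu_e\Big|>R\Big)\le\sum_eq(a_e/R).\tag{1}$$

The following estimates are classical in the study of the Feller class [6, 17].

**Lemma 1.** *Suppose that $\kappa=\kappa(\mu)<\infty$, and let $\gamma=2/(\kappa+2)$. There is $a_0>0$ such that $q(a)/a^\gamma$ is non-decreasing on $(0,a_0]$ and*
$$\ell(ta)\ge\frac\gamma6|t|^\gamma q(a)\ge\frac{\gamma}{12}|t|^\gamma\ell(a)\qquad\text{whenever }|t|\ge1,\ |ta|\le a_0.\tag{2}$$

*Proof.* For small $a>0$ we have $q(a)=T(1/a)+a^2D(1/a)\le(\kappa+2)a^2D(1/a)$. Since $q(a)=\int_0^a2sD(1/s)\,ds$, this gives $aq'(a)\ge\gamma q(a)$ for almost all small $a$, which is the first claim. Also $1-\cos y\ge y^2/3$ for $|y|\le1$, so $\ell(a)\ge a^2D(1/a)/3\ge\gamma q(a)/6$. Together these give (2). □

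We write $\operatorname{sgn}y=1$ for $y>0$ and $\operatorname{sgn}y=-1$ otherwise, and $f_i=\operatorname{sgn}Y_i$. An edge $ij$ is cut with probability $(1-\mathbb Ef_if_j)/2$.

Finally, we may write $u_e$ as a non-decreasing function of a variable $U_e$ that is uniform on $(0,1)$. Divide $(0,1)$ into $K$ equal intervals, called *cells*. Let $\bar u_e$ be the value of this function at the midpoint of the cell containing $U_e$. If $h$ is monotone with values in $[-1,1]$, the oscillations of $h(u_e)$ over the cells add up to at most 2. Hence

$$\mathbb E|h(u_e)-h(\bar u_e)|\le\frac2K,\qquad \mathbb E\big(h(u_e)-\mathbb E[h(u_e)\mid\text{cell}]\big)^2\le\frac4K.\tag{3}$$

## 3 Lower bounds on $r(\mu)$

### 3.1 A scheme with one dominant term

For slowly varying tails, a long sum is dominated by its largest term [4]. The condition $\kappa=\infty$ is weaker, but the same effect can be produced by spreading the coefficients over many scales.

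**Proposition 4.** *For $0<\kappa'<\kappa(\mu)$, $\Lambda>0$ and any integer $K\ge1$,*
$$r(\mu)\ge1-e^{-\Lambda}-\frac{\Lambda^2}K-\frac{4\Lambda\,81^K}{\kappa'}.$$

*Proof.* Fix $G$. As $(P1)$ has a rational optimal solution, there are $c^1,\dots,c^N\in\{-1,1\}^V$ such that a uniformly chosen $c^l$ cuts each edge with probability at least $Z^*_{P1}$.

Let $x\to\infty$ along values with $x^2T(x)\ge\kappa'D(x)$. Put $m=\lceil\Lambda/(NKT(x))\rceil$ and $\Lambda'=NKmT(x)$, so that $\Lambda'\to\Lambda$. Take $\mathcal E=[N]\times[K]\times[m]$. For $e=(l,k,j)$ set
$$\sigma_e^i=9^kc^l_i,\qquad w_e=9^k|u_e|.$$
Call $e$ *large* if $|u_e|>x$. Let $\mathcal A$ be the event that some index is large and that no two distinct large indices have $w_e/w_{e'}\in(1/3,3)$.

The probability that no index is large is at most $e^{-\Lambda'}$. For fixed $w>0$, the intervals $9^{-k}(w/3,3w)$ are disjoint. So the expected number of large $e'$ with $w_{e'}\in(w/3,3w)$ is at most $NmT(x)=\Lambda'/K$. Consequently
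$$\Pr(\mathcal A)\ge1-e^{-\Lambda'}-\Lambda'^2/K.$$

On $\mathcal A$, let $e^*=(l^*,k^*,j^*)$ be the large index maximizing $w_e$. By symmetry, $l^*$ is uniform on $[N]$ given $\mathcal A$. The other large indices have total weight at most $w_{e^*}/2$. So the large indices contribute to $Y_i$ a quantity with the sign of $c^{l^*}_iu_{e^*}$ and with absolute value greater than $x$.

The remaining contribution to $Y_i$ has mean zero and variance at most $NKm\,81^KD(x)\le\Lambda'81^Kx^2/\kappa'$. By Chebyshev's inequality at the two endpoints, each edge is cut with probability at least $Z^*_{P1}\Pr(\mathcal A)-2\Lambda'81^K/\kappa'$. Divide by $Z^*_{P1}\ge1/2$ and let $x\to\infty$. □

Letting $\kappa'$, $K$ and $\Lambda$ tend to infinity in this order gives the first part of the next statement. For the second part take $K=\lfloor(\ln\kappa)/9\rfloor$ and $\Lambda=\ln K$.

**Corollary 1.** *If $\kappa(\mu)=\infty$, then $r(\mu)=1$. For large finite $\kappa=\kappa(\mu)$, we have $r(\mu)\ge1-O\big((\ln\ln\kappa)^2/\ln\kappa\big)$.*

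### 3.2 Schemes based on limit laws

In Subsections 3.2 and 3.3 we assume that $\kappa=\kappa(\mu)<\infty$. Call a law on $\mathbb R^V$ *attainable* if it is a weak limit of laws of vectors $(Y_i)_{i\in V}$ produced by the scheme. Attainable laws are closed under weak limits and under convolution. Since $\{y:y_iy_j<0\}$ is open, any $Y$ with an attainable law satisfies

$$\theta_\mu(G)\ge\min_{ij\in E}\Pr(Y_iY_j<0).\tag{4}$$

Below, integrands with denominator $\min(1,t^2)$ are extended to $t=0$ by continuity.

**Lemma 2.** *There is a symmetric probability measure $M$ on $\mathbb R$, with $M(\{0\})<1$ if $\kappa>0$, such that*
$$\psi(s)=\int\frac{1-\cos(st)}{\min(1,t^2)}\,M(dt)$$
*has the following properties.*

(a) *$\psi(s)\ge\gamma|s|^\gamma/6$ for $|s|\ge1$.*

(b) *For every $\lambda>0$ and every square-integrable random vector $\xi\in\mathbb R^V$, the function $z\mapsto\exp(-\lambda\,\mathbb E\psi(z^T\xi))$ is the characteristic function of an attainable law.*

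*Proof.* Take $x_k\to\infty$ realizing the upper limit that defines $\kappa$, and put $m_k=1/q(1/x_k)$. Then
$$M_k(dt)=m_k\min(1,t^2)\Pr(u/x_k\in dt)$$
is a probability measure. For $R\ge1$ and $x_k\ge1/a_0$, Lemma 1 gives $M_k(|t|>R)\le m_kq(1/(Rx_k))\le R^{-\gamma}$. So a subsequence converges weakly to a probability measure $M$, and
$$M(|t|\ge1)\ge\lim m_kT(x_k)=\kappa/(1+\kappa).$$
Along this subsequence $m_k\ell(s/x_k)\to\psi(s)$, so (a) follows from (2).

If $\xi$ is constant, use $\lceil\lambda m_k\rceil$ variables, each with coefficient vector $\xi/x_k$. The characteristic function of $Y$ is $(1-\ell(z^T\xi/x_k))^{\lceil\lambda m_k\rceil}$, which tends to $e^{-\lambda\psi(z^T\xi)}$. Convolution gives (b) for finitely supported $\xi$. The general case follows by approximating $\xi$ in $L^2$, because $\psi$ is continuous and $\psi(s)\le2+s^2$. □

Let $\xi_0$ be standard normal. By the Lévy–Khintchine formula there is a random variable $A\ge0$ with

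$$\mathbb Ee^{-sA}=\exp\Big(-\int\frac{1-e^{-st^2}}{\min(1,t^2)}M(dt)\Big)=\exp\big(-\mathbb E\psi(\sqrt{2s}\,\xi_0)\big),\qquad s\ge0 .$$

By Lemma 2(a) this function of $s$ is integrable. Therefore $A>0$ almost surely and $\mathbb E[1/A]<\infty$.

Now let $\xi\sim N(0,X)$ be independent of $A$. The vector $\sqrt A\,\xi$ has characteristic function $\mathbb Ee^{-Az^TXz/2}=\exp(-\mathbb E\psi(z^T\xi))$, so its law is attainable. For stable laws this is the usual sub-Gaussian construction [19]. Since $\sqrt A\,\xi$ has the same signs as $\xi$, inequality (4) and Proposition 1 give the next result.

**Proposition 5.** *If $\kappa(\mu)<\infty$, then $\theta_\mu(G)\ge\theta_{\mathcal N}(G)$ for every $G$. In particular $r(\mu)\ge\alpha$.*

### 3.3 Improving on the Gaussian ratio

We now add a small perturbation whose jumps point along optimal cuts. The key fact is that such a jump helps, whatever its size.

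For standard normal variables $\xi_1,\xi_2$ that are jointly Gaussian with correlation $1-2p$, put
$$F_p(y_1,y_2)=\Pr\big((\xi_1+y_1)(\xi_2+y_2)<0\big).$$
Then $F_p(-y)=F_p(y)$ and $F_p(0)=\Gamma(p)$.

**Lemma 3.** *For $1/2<p<1$ and $t\ne0$,*
$$\Delta_p(t):=pF_p(t,-t)+(1-p)F_p(t,t)-\Gamma(p)>0.$$

*Proof.* The derivative of the bivariate normal distribution function with respect to the correlation is the density [16]. Hence, for any $p\in(0,1)$ and with $b=\sqrt{p/(1-p)}$,

$$F_p(t,t)=\frac1\pi\int_{1-2p}^1\frac{e^{-t^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho=\frac2\pi\int_0^b\frac{e^{-t^2(1+s^2)/2}}{1+s^2}\,ds ,$$

where $\rho=(1-s^2)/(1+s^2)$. Changing the sign of $\xi_2$ gives $F_p(t,-t)=1-F_{1-p}(t,t)$. With $k(s)=(1-e^{-t^2(1+s^2)/2})/(1+s^2)$ we obtain

$$\Delta_p(t)=\frac2\pi\Big(p\int_0^{1/b}k-(1-p)\int_0^bk\Big)=\frac2\pi\sqrt{p(1-p)}\,\Big(b\int_0^{1/b}k-\frac1b\int_0^bk\Big).$$

The function $k$ is strictly decreasing on $[0,\infty)$, and $b>1$. So its mean over $[0,1/b]$ exceeds its mean over $[0,b]$. □

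**Proposition 6.** *If $0<\kappa(\mu)<\infty$, then $r(\mu)>\alpha$.*

*Proof.* Fix $G$, and let $c\in\{-1,1\}^V$ be a random vector describing an optimal solution of $(P1)$. Put $X=\mathbb E[cc^T]$ and $p_{ij}=\Pr(c_i\ne c_j)$. Then $X_{ij}=1-2p_{ij}$, and $p_{ij}\ge Z^*_{P1}\ge1/2$ on edges.

Let $\xi\sim N(0,X)$, and let $L_\lambda$ have characteristic function $\exp(-\lambda\mathbb E\psi(z^Tc))$, with $A,\xi,L_\lambda$ independent. The law of
$$Y=\sqrt A\,\xi+L_\lambda$$
is attainable.

Consider an edge $ij$ with $p_{ij}=p$. The coordinates $i,j$ of $L_\lambda$ are distributed as the value $L^p_\lambda$, at time $\lambda$, of the planar Lévy process with exponent $p\psi(z_1-z_2)+(1-p)\psi(z_1+z_2)$. Therefore
$$\Pr(Y_iY_j<0)=h_\lambda(p):=\mathbb EH_p(L_\lambda^p),\qquad\text{where }H_p(y)=\mathbb EF_p(y/\sqrt A).$$
The function $h_\lambda$ does not depend on $G$. By (4), it suffices to find $\lambda,\eta>0$ with $h_\lambda(p)\ge(\alpha+\eta)p$ on $[1/2,1]$.

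Each coordinate of $L^p_\lambda$ has characteristic function $e^{-\lambda\psi}$. So $L^p_\lambda\to0$ in probability as $\lambda\to0$, uniformly in $p$. As $\sqrt A\,\xi_i$ has no atom at 0, it follows that $h_\lambda\to\Gamma$ uniformly on $[1/2,1]$. Since $\Gamma(p)/p=1$ at both endpoints, there is a compact interval $I\subset(1/2,1)$ such that $\Gamma(p)\ge0.9p$ on $[1/2,1]\setminus I$. For small $\lambda$ we then have $h_\lambda(p)\ge0.89p$ on that set.

On $I\times\mathbb R^2$, the function $F_p(y)$ and its derivatives in $y$ of order at most two are bounded and jointly continuous, since $F_p$ is the convolution of an indicator with a nondegenerate Gaussian density. The same holds for $H_p$, because $\mathbb E[1/A]<\infty$. Applying the generator of $L^p$ to $H_p$ gives

$$\mathcal G_p(y)=\int\frac{\sum_{\pm}\big[pH_p(y\pm(t,-t))+(1-p)H_p(y\pm(t,t))-H_p(y)\big]}{2\min(1,t^2)}\,M(dt),$$

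which is bounded and continuous on $I\times\mathbb R^2$. By Lemma 3 and $M(\{0\})<1$,
$$\mathcal G_p(0)=\int\frac{\mathbb E\Delta_p(t/\sqrt A)}{\min(1,t^2)}\,M(dt)>0 .$$
Dynkin's formula gives
$$h_\lambda(p)-\Gamma(p)=\int_0^\lambda\mathbb E\,\mathcal G_p(L^p_s)\,ds=\lambda\,\mathcal G_p(0)+o(\lambda),$$
uniformly on $I$. So for small $\lambda>0$, the function $h_\lambda$ exceeds $\Gamma$ on $I$ by a positive constant. As $\Gamma(p)\ge\alpha p$, the proof is complete. □

*Remark 1.* For the Cauchy law an explicit bound is available. Take $\mathcal E=\mathcal C$ and $\sigma^i_C=\pm\lambda_C$ according to the side of $i$, with $(\lambda_C)$ optimal for $(P1)$. An edge with $p_{ij}=p$ is cut with probability $\Pr((1-p)|u|<p|u'|)$, where $u,u'$ are independent Cauchy variables. The density of $|u/u'|$ then gives
$$r(\text{Cauchy})\ge\min_{1/2\le p<1}\frac4{\pi^2p}\int_0^{p/(1-p)}\frac{\ln s}{s^2-1}\,ds .$$
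Numerically, the right-hand side is about 0.943.

## 4 Upper bounds on $r(\mu)$

On the graphs used here, the coordinate cuts form a good cover when they are chosen with equal probabilities. A scheme can produce any one of them. We show that it cannot spread its output over many of them when $\kappa(\mu)<\infty$.

### 4.1 On the case when $\kappa(\mu)$ is small

We first replace a scheme by functions of random bits with bounded total influence. The proof combines Lindeberg's method with a splitting into heavy and light coefficients, as is usual for threshold functions [21].

**Lemma 4.** *For every $\epsilon>0$ there is $\kappa_0(\epsilon)>0$ with the following property. If $\kappa(\mu)<\kappa_0(\epsilon)$, there is $B=B(\mu,\epsilon)$ such that every scheme, on any node set $V$, admits functions $g_i:\{-1,1\}^m\to[-1,1]$ (for some $m$) of total influence at most $B$ with*
$$|\mathbb Ef_if_j-\mathbb Eg_ig_j|\le\epsilon\qquad\text{for all }i,j\in V.$$

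*Proof.* Fix a smooth non-decreasing function $\phi$ that equals $\operatorname{sgn}$ outside $(-1,1)$. The constants in $O(\cdot)$ are absolute. The parameters $\Lambda\ge1$ and $\eta\in(0,1)$ will depend only on $\epsilon$, and we set $\kappa_0=\eta^3$.

Since $T(x)\le\eta^3q(1/x)$ for large $x$, there is $a_1>0$ such that
$$\Pr(|au|>\eta)\le\eta^3q(a/\eta)\le\eta\,q(a)\qquad\text{for }|a|\le a_1.\tag{5}$$

*Step 1: normalization.* Multiplying $\sigma^i$ by a positive number does not change $f_i$. If possible, do this so that $\sum_eq(\sigma^i_e)=\Lambda$, and put $\phi_i=\phi$. Otherwise the sum stays below $\Lambda$ under all scalings. In that case scale so that every nonzero entry exceeds $a_1$ in absolute value, and put $\phi_i=\operatorname{sgn}$.

In both cases the set $H_i=\{e:|\sigma_e^i|>a_1\}$ has at most $N=\Lambda/q(a_1)$ elements. By Proposition 2, $\mathbb E|f_i-\phi_i(Y_i)|=O(\Lambda^{-1/2})$.

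Let $\xi^i_e=\sigma^i_eu_e$ for $e\in H_i$. For $e\notin H_i$, let $\xi^i_e$ be the point of $[-\eta,\eta]$ nearest to $\sigma^i_eu_e$. By (5), $Y_i=\sum_e\xi^i_e$ except with probability at most $\eta\Lambda$.

*Step 2: definition of $g_i$.* Let $K$ be a power of 2, so that the cell of $U_e$ is encoded by $\log_2K$ uniform bits. For $e\in H_i$ put $\zeta^i_e=\sigma^i_e\bar u_e$. For $e\notin H_i$ put
$$\zeta^i_e=\bar\xi^i_e+\rho^i_e,\qquad\text{where }\bar\xi^i_e=\mathbb E[\xi^i_e\mid\text{cell of }U_e].$$
Here, for each $e$, the vector $(\rho^i_e)_{i:\,e\notin H_i}$ consists of linear forms in new independent uniform bits, and it has the same covariance matrix as $(\xi^i_e-\bar\xi^i_e)_{i:\,e\notin H_i}$. A square root of that matrix provides the coefficients. Define $g_i=\phi_i(\sum_e\zeta^i_e)$.

Note that if $\phi_i=\operatorname{sgn}$, then $\xi^i_e=\zeta^i_e=0$ for $e\notin H_i$. So smoothness will only be needed when $\phi_i=\phi$.

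*Step 3: comparison.* In $\mathbb E[\phi_i(\sum_e\xi^i_e)\,\phi_j(\sum_e\xi^j_e)]$, replace $(\xi^i_e,\xi^j_e)$ by $(\zeta^i_e,\zeta^j_e)$ for one $e$ at a time.

Suppose first that $e\in H_i\cup H_j$. If $e\in H_i$, the factor $\phi_i$ changes by at most $2/K$ in $L^1$, by the first inequality in (3). If $e\notin H_i$, it changes by $O(\mathbb E|\xi^i_e-\zeta^i_e|)=O(K^{-1/2})$, by the second. The same applies to $\phi_j$.

Suppose next that $e\notin H_i\cup H_j$. The two pairs have the same first and second moments. Both $\xi^i_e$ and $\bar\xi^i_e$ are bounded by $\eta$ and have second moment at most $q(\sigma^i_e)$. The linear form $\rho^i_e$ has variance at most $\min(\eta^2,q(\sigma^i_e))$. Using Proposition 3(a) for $\rho^i_e$, the third absolute moments of $\xi^i_e$ and $\zeta^i_e$ are therefore $O(\eta\,q(\sigma^i_e))$. By Taylor's formula the replacement costs $O(\eta\,q(\sigma^i_e)+\eta\,q(\sigma^j_e))$.

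Altogether,
$$|\mathbb Ef_if_j-\mathbb Eg_ig_j|=O\big(\Lambda^{-1/2}+\eta\Lambda+NK^{-1/2}\big).$$
Choosing $\Lambda$, then $\eta$, then $K$ makes this at most $\epsilon$.

*Step 4: total influence.* The influence of a bit is a quarter of the mean square change caused by flipping it. The bits attached to an index $e\in H_i$ contribute at most $\log_2K$ to the total influence of $g_i$. Since $\phi$ is Lipschitz, those attached to $e\notin H_i$ contribute $O(q(\sigma^i_e)\log_2K)$. So $B=O((N+\Lambda)\log_2K)$ suffices. □

We now apply the dictatorship test of [11], after removing a bounded number of coordinates chosen according to the scheme.

**Proposition 7.** *Let $p\in(1/2,1)$, $\epsilon>0$ and $\kappa(\mu)<\kappa_0(\epsilon)$. Then $\theta_\mu(Q_{n/\lceil pn\rceil})\le\Gamma(p)+4\epsilon$ for all large $n$.*

*Proof.* Choose $p'\in(p,1)$ with $\Gamma(p')\le\Gamma(p)+\epsilon$. Let $\tau,k$ be given by Proposition 3(b) for $p'$ and $\epsilon$.

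Consider a scheme that cuts each edge with probability at least $\theta$, and let $g_v$, for $v\in\{-1,1\}^n$, be given by Lemma 4. Let $h_v$ be the part of $g_v$ of degree at most $d=\lceil8B/(\epsilon\tau)\rceil$, so that $\|g_v-h_v\|_2^2\le B/d$. For $\omega\in\{-1,1\}^m$, define functions of $v$ by $g^\omega(v)=g_v(\omega)$ and $h^\omega(v)=h_v(\omega)$. By Markov's inequality,
$$\Pr_\omega\big(\|g^\omega-h^\omega\|_2^2>\tau/4\big)\le\epsilon/2 .$$

Put $N_j(\omega)=\mathrm{Inf}^{\le k}_j(h^\omega)$, so that $\sum_j\mathbb EN_j\le k$. Each $N_j$ is a sum of squares of polynomials of degree at most $d$ in $\omega$. The triangle inequality and Proposition 3(a) give $\|N_j\|_2\le3^d\,\mathbb EN_j$.

Let $\eta=\epsilon\tau^2/(32\cdot9^dk)$ and $J=\{j:\mathbb EN_j>\eta\}$. Then $|J|\le k/\eta$, a bound independent of $n$ and of the scheme. Moreover,
$$\Pr_\omega\big(N_j>\tau/4\text{ for some }j\notin J\big)\le\frac{16}{\tau^2}\sum_{j\notin J}9^d(\mathbb EN_j)^2\le\frac\epsilon2 .$$
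Since $\mathrm{Inf}^{\le k}_j(g^\omega)\le2N_j(\omega)+2\|g^\omega-h^\omega\|_2^2$, with probability at least $1-\epsilon$ we have
$$\mathrm{Inf}^{\le k}_j(g^\omega)\le\tau\qquad\text{for all }j\notin J.\tag{6}$$

Choose $v$ uniformly. Obtain $w$ from $v$ by flipping the coordinates independently, with probability $1/2$ in $J$ and with probability $p'$ outside $J$. Then
$$\mathbb E_{v,w}\,g^\omega(v)g^\omega(w)=\sum_{S\cap J=\emptyset}(1-2p')^{|S|}\,\widehat{g^\omega}(S)^2 .$$
When (6) holds, apply Proposition 3(b) to the average of $g^\omega$ over the coordinates in $J$. Otherwise bound the left-hand side below by $-1$. This yields
$$\mathbb E_{v,w}\mathbb E_\omega\,g_vg_w\ge1-2\Gamma(p')-2\epsilon .$$

On the other hand, for large $n$ the nodes $v$ and $w$ are adjacent with probability at least $1-\epsilon$. When they are adjacent, $\mathbb E_\omega g_vg_w\le1-2\theta+\epsilon$. So the same expectation is at most $1-2\theta+3\epsilon$. Hence $\theta\le\Gamma(p')+5\epsilon/2\le\Gamma(p)+4\epsilon$. □

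Recall that $Z^*_{P1}(Q_{n/\lceil pn\rceil})\ge p$, and take $p$ with $\Gamma(p)=\alpha p$.

**Corollary 2.** *If $\kappa(\mu)<\kappa_0(\epsilon)$, then $r(\mu)\le\alpha+8\epsilon$. In particular, $\kappa(\mu)=0$ implies $r(\mu)\le\alpha$.*

### 4.2 On the case when $\kappa(\mu)$ is positive and finite

A *threshold function* is an expression $f=\operatorname{sgn}(b+\sum_ea_eu_e)$. Let $I_e(f)$ be the probability that $f$ changes when $u_e$ is resampled. A *leading index* of $f$ is an index maximizing $|a_e|$, with ties broken in a fixed way. We write $I^*(f)$ for the value of $I_e(f)$ at that index.

The *defect* of four threshold functions of the same variables is
$$\Pr(f_1f_2f_3f_4\ne1)+\sum_s|\mathbb Ef_s|+\sum_{s<t}|\mathbb Ef_sf_t|+\sum_sI^*(f_s).$$

**Lemma 5.** *If $0<\kappa(\mu)<\infty$, there is $\epsilon_0>0$ such that any four threshold functions have defect at least $\epsilon_0$.*

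*Proof.* Suppose that the defect tends to 0 along a sequence of quadruples $f_s=\operatorname{sgn}(b_s+\sum_ea^s_eu_e)$. We omit the index of the sequence. Eventually no $f_s$ is constant, so we can scale to get
$$\sum_eq(a^s_e)=\Lambda_0:=\Pr(u\ne0)/2 .$$

*Step 1: the coefficients tend to 0.* The normalization bounds all $|a^s_e|$ by a constant $a_2\ge a_0$. For $|a|\le a_2$ and $R\ge a_2/a_0$, Lemma 1 gives
$$q(a/R)\le\Big(\frac{a_2}{a_0R}\Big)^\gamma q\Big(\frac{aa_0}{a_2}\Big)\le\Big(\frac{a_2}{a_0R}\Big)^\gamma q(a).$$
By (1), the sums $\sum_ea^s_eu_e$ and all their subsums form a tight family. Since $\mathbb Ef_s\to0$, the numbers $b_s$ are bounded.

Let $e$ be the leading index of $f_s$. There is thus a constant $R$ such that $|b_s+\sum_{e'\ne e}a^s_{e'}u_{e'}|\le R$ with probability at least $1/2$. If $|a^s_e|\ge c>0$, then $I^*(f_s)\ge\frac12\Pr(u>R/c)^2$. This is a positive constant, because $\kappa>0$ forces $\mu$ to have unbounded support. Hence $\max_e|a^s_e|\to0$.

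*Step 2: the limit law.* Put $a_e=(a^1_e,\dots,a^4_e)$. Along a subsequence, $(b_1,\dots,b_4)$ tends to some $b\in\mathbb R^4$, and $\sum_ea_eu_e$ tends in law to some $W$. By Step 1, $W$ is symmetric and infinitely divisible. Its characteristic function is $e^{-\Psi}$, where $\Psi(z)=\lim\sum_e\ell(z^Ta_e)$.

By (2), $\Psi(tz)\ge\frac\gamma{12}|t|^\gamma\Psi(z)$ for $|t|\ge1$. So for each $z$ there are two possibilities. Either $\Psi$ vanishes on $\mathbb Rz$, and $z^TW=0$ almost surely. Or $z^TW$ has an integrable characteristic function, and hence a density. Each coordinate of $W$ has a density, because (2) gives $\Psi\ge\gamma\Lambda_0/6$ at the coordinate vectors.

*Step 3: the support of $W$ is a linear subspace.* Let $\nu$ be the Lévy measure of $W$, and let $W_0$ be its Gaussian part. Let $H$ be the closure of the set of sums $y_0+y_1+\dots+y_k$ with $k\ge0$, $y_0\in\operatorname{supp}W_0$ and $y_1,\dots,y_k\in\operatorname{supp}\nu\setminus\{0\}$. By symmetry, $H$ is a closed subgroup of $\mathbb R^4$.

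For $\eta>0$, the vector $W$ is an independent sum of $W_0$, a compound Poisson vector made of the jumps larger than $\eta$, and a remainder. The remainder tends to 0 in probability as $\eta\to0$, so $W\in H$ almost surely. Conversely, for small $\eta$ each of the above sums lies in the support of the sum of the first two parts, so it lies in the support of $W$. Thus $\operatorname{supp}W=H$.

A closed subgroup of $\mathbb R^4$ is the direct sum of a subspace and a lattice. If the lattice were nontrivial, some $z^TW$ would be integer-valued and not almost surely 0. This contradicts Step 2.

*Step 4: conclusion.* The coordinates of $b+W$ have no atoms, so $(f_1,\dots,f_4)$ tends in law to the sign vector of $b+W$. It follows that $y_1y_2y_3y_4\ge0$ on the whole affine space $b+H$. Each coordinate $y_s$ is a nonconstant affine function on this space.

Suppose that none of $y_2,y_3,y_4$ is a multiple of $y_1$ there. Then there is a point with $y_1=0$ and $y_2y_3y_4\ne0$, and the product changes sign near it. This is impossible. So $y_t$ is a nonzero multiple of $y_1$ for some $t\ne1$. Then $|\mathbb Ef_1f_t|\to1$, a contradiction. □

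For odd $n\ge3$, the *folded cube* $FQ_n$ has as nodes the vectors $v\in\{-1,1\}^n$ with $\prod_jv_j=1$. Two nodes are adjacent when they agree in exactly one coordinate.

**Proposition 8.** *If $0<\kappa(\mu)<\infty$, then $\theta_\mu(FQ_n)<Z^*_{P1}(FQ_n)=1-1/n$ for all large odd $n$. In particular $r(\mu)<1$.*

*Proof.* *Step 1: the optimal cuts.* The functions $\prod_{j\in S}v_j$ with $|S|$ odd form an orthonormal eigenbasis of the normalized adjacency operator, with eigenvalues $2|S|/n-1$. So a sign function $f$ on the nodes cuts a fraction $1-\sum_S\hat f(S)^2|S|/n$ of the edges.

This fraction is at most $1-1/n$, with equality only if $f=\sum_ja_jv_j$. The products $v_jv_k$ with $j<k$ are distinct nonconstant characters, so $f^2=1$ then forces $f=\pm v_j$ for some $j$. The cut given by $v_j$ misses exactly the edges whose endpoints agree in coordinate $j$. Hence $Z^*_{P1}(FQ_n)=1-1/n$.

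Fix a small $\tau>0$, an integer $K\ge\tau^{-3}$ and an odd $n\ge2\tau^{-2}K^{1/\tau^2}$. Suppose that $\theta_\mu(FQ_n)=1-1/n$. As the value of a scheme approaches $1-1/n$, the probability that it outputs a non-maximum cut tends to 0. Also, each coordinate cut has probability at most $1/n+o(1)$, since it misses some edge.

So there are a scheme and a function $\Xi(u)$ with values in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ such that

$$f_v=v^T\Xi\ \text{ for all }v\text{ whenever }\Xi\ne0,\qquad\Pr(\Xi=0)\le\tau,\qquad\Pr(\Xi\in\{\pm\mathbf e_j\})\le\frac2n .$$

Here $\mathbf e_j$ is the $j$-th unit vector. We add to $\mathcal E$ one index with zero coefficients.

*Step 2: few variables are influential.* Fix all variables except $u_e$, and let $x$ be the conditional probability that $f_v=1$. Resampling $u_e$ changes $f_v$ with probability $2x(1-x)$. Since $f_v$ is monotone in $U_e$, the conditional mean of $f_v\cdot(2U_e-1)$ is $\pm2x(1-x)$, with a sign depending only on $\sigma^v_e$. Thus
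$$I_e(f_v)=|\mathbb E[f_v\cdot(2U_e-1)]|,$$
and Bessel's inequality gives $\sum_eI_e(f_v)^2\le1/3$.

Let $\bar I_e$ be the average of $I_e(f_v)$ over the nodes $v$, and let $J=\{e:\bar I_e>\tau\}$. By convexity $\sum_e\bar I_e^2\le1/3$, so $|J|\le\tau^{-2}$. The added index is not in $J$.

If resampling $u_e$ moves $\Xi$ from one nonzero value to another, then it changes $f_v$ for at least half of the nodes. Therefore
$$I_e(f_v)\le2\bar I_e+2\tau\le4\tau\qquad\text{for every }v\text{ and every }e\notin J.\tag{7}$$

*Step 3: fixing the influential variables.* Let $\beta$ be the list of the cells containing the $U_e$ with $e\in J$. It has $K^{|J|}$ equally likely values. Let $f^\beta_v$ be the threshold function of $(u_e)_{e\notin J}$ obtained from $f_v$ by replacing $u_e$ with $\bar u_e$ for all $e\in J$. Applying (3) to one variable at a time gives
$$\Pr(f^\beta_v\ne f_v)\le|J|/K\le\tau .\tag{8}$$
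For each $\beta$, the numbers $p_j=\Pr(\Xi\in\{\pm\mathbf e_j\}\mid\beta)$ are at most $2K^{|J|}/n\le\tau^2$. Hence $\sum_jp_j^2\le\tau^2$.

*Step 4: a quadruple with small defect.* Choose nodes $v^1,v^2,v^3$ independently and uniformly, and let $v^4$ be their coordinatewise product. Each $v^s$, and each coordinatewise product $v^sv^t$ with $s\ne t$, is a uniform node. The coordinates of a uniform node are orthonormal.

When $\Xi\ne0$ we have $f_{v^1}f_{v^2}f_{v^3}f_{v^4}=1$. For fixed nodes and fixed $\beta$ we also have
$$\mathbb E[f_{v^s}\mathbf 1_{\Xi\ne0}\mid\beta]=\sum_jv^s_j\,\mathbb E[\Xi_j\mid\beta],\qquad\mathbb E[f_{v^s}f_{v^t}\mathbf 1_{\Xi\ne0}\mid\beta]=\sum_jv^s_jv^t_j\,p_j .$$
Over the choice of the nodes, each of these quantities has mean square at most $\sum_jp_j^2\le\tau^2$.

The leading index of $f^\beta_v$ does not depend on $\beta$. So (7) and (8) give $\mathbb E_\beta I^*(f^\beta_v)\le6\tau$ for every $v$.

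Using (8) and $\Pr(\Xi=0)\le\tau$ once more, the defect of $f^\beta_{v^1},\dots,f^\beta_{v^4}$ has mean $O(\tau)$ over $\beta$ and the nodes, with an absolute constant. For $\tau$ small in terms of $\epsilon_0$, this contradicts Lemma 5. □

*Proof of Theorem 1.* The inequality $\theta_\mu\ge\theta_{\mathcal N}$ is Proposition 5 when $\kappa(\mu)<\infty$, and it follows from Corollary 1 otherwise. Part 1 follows from Proposition 5 and Corollary 2. Part 2 is given by Propositions 6 and 8, and part 3 by Corollary 1. The two uniform limits follow from Proposition 5 and Corollaries 1 and 2. □

## 5 Conclusion

Among nondegenerate symmetric laws, the Gaussian law is a worst choice for the randomized scheme on every graph. Its worst-case ratio improves exactly when the law leaves the domain of attraction of the normal law. The scheme loses nothing exactly when the law leaves the Feller class. For the symmetric stable laws, the ratio tends to $\alpha$ as the index tends to 2 and to 1 as the index tends to 0.

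The schemes that improve on $\alpha$ are built from an optimal solution of $(P1)$. They therefore give no new polynomial-time approximation of $Z^*_{FC}$.

Several questions remain. We have not determined $r(\mu)$ for any law with $0<\kappa(\mu)<\infty$, and the bound of Remark 1 is a natural candidate for the Cauchy law. We do not know whether the Gaussian laws are the only ones with $\theta_\mu(G)=\theta_{\mathcal N}(G)$ for all $G$. Finally, we have treated only symmetric laws, and the proof of Lemma 5 uses symmetry in an essential way.

## References

1. Alon, N., Sudakov, B.: Bipartite subgraphs and the smallest eigenvalue. Combinatorics, Probability and Computing 9 (2000) 1–12.
2. Bach, B., Ibrahim, C., Tate, R., Salem, J., Eidenbenz, S., Safro, I.: Learning cut distributions with quantum optimization. arXiv:2604.14381 (2026).
3. Benedetto Proença, N., de Carli Silva, M.K., Sato, C.M., Tunçel, L.: A primal-dual extension of the Goemans–Williamson algorithm for the weighted fractional cut-covering problem. arXiv:2311.15346 (2023).
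4. Darling, D.A.: The influence of the maximum term in the addition of independent random variables. Trans. Amer. Math. Soc. 73 (1952) 95–107.
5. Esseen, C.G.: On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete 9 (1968) 290–308.
6. Feller, W.: On regular variation and local limit theorems. Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability, Vol. II (1967) 373–388.
7. Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd edition. Wiley, 1971.
8. Forsström, M.P., Steif, J.E.: Divide and color representations for threshold Gaussian and stable vectors. arXiv:1812.08455 (2018).
9. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM 42 (1995) 1115–1145.
10. Karloff, H.: How good is the Goemans–Williamson MAX CUT algorithm? SIAM J. Comput. 29 (1999) 336–350.
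11. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37 (2007) 319–357.
12. Li, P., Samorodnitsky, G., Hopcroft, J.: Sign stable projections, sign Cauchy projections and chi-square kernels. arXiv:1308.1009 (2013).
13. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Annals of Mathematics 171 (2010) 295–341.
14. Neto, J., Ben-Ameur, W.: On fractional cut covers. Discrete Applied Mathematics 265 (2019) 168–181.
15. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, 2014.
16. Plackett, R.L.: A reduction formula for normal multivariate integrals. Biometrika 41 (1954) 351–360.
17. Pruitt, W.E.: The class of limit laws for stochastically compact normed sums. Annals of Probability 11 (1983) 962–969.
18. Šámal, R.: Cubical coloring – fractional covering by cuts and semidefinite programming. Discrete Mathematics and Theoretical Computer Science 17 (2) (2015) 251–266.
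19. Samorodnitsky, G., Taqqu, M.S.: Stable Non-Gaussian Random Processes. Chapman & Hall, 1994.
20. Sato, K.: Lévy Processes and Infinitely Divisible Distributions. Cambridge University Press, 1999.
21. Servedio, R.A.: Every linear threshold function has a low-weight approximator. Computational Complexity 16 (2007) 180–209.
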